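# A Short Proof, under Corrected Hypotheses, of the Uniform Rate of the Local Linear Conditional Distribution Estimator for Functional Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayad, Laksaci, Rahmani and Rouane (2022) stated a uniform almost complete rate for the local linear estimator of a conditional distribution function, with a functional covariate and ergodic data. We give a short, self-contained proof of this rate under their hypotheses, with the notation clarified, and either one of two further conditions. The first concerns only the statistician's choices: the kernel vanishes at $\pm1$ and is positive at $0$, and the ratio of consecutive bandwidths tends to one. The second allows any of their kernels and bandwidths, and asks that their design conditions hold conditionally on the past. Some addition is unavoidable: we show by examples that under the original hypotheses the estimator need not be consistent.

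**Keywords:** ergodic data, functional data, local linear estimator, conditional distribution function, almost complete convergence.

**AMS Subject Classification:** 62G05; 62G08; 62G20.

## 1 Introduction and motivations

Local linear smoothing is a standard alternative to the local constant method (Fan and Gijbels [5]). Barrientos-Marin et al. [2] adapted it to covariates in a semi-metric space. Uniform rates were then obtained for the conditional density by Demongeot et al. [4], for the conditional distribution function by Hebchi and Chouaf [9], and for regression under strong mixing by Matsuoka and Torrent [11].

For ergodic functional data, Laib and Louani [10] used martingale differences in place of mixing inequalities. Ayad et al. [1] applied this method to the local linear estimator of the conditional distribution function, and Chaouch and Bouchentouf [3] use related hypotheses in a location-scale model. Our subject is the main result of [1], its Theorem 1. The asymptotic normality theorem of that paper is not considered here.

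The proof in [1] works with the local linear weights $\Gamma_j$. Each weight depends on the whole sample, so its variation in $x$ takes a long calculation, and the centred terms are not martingale differences. We instead write the error as a rational function of five adapted sums. One envelope controls the variation of all five, one exponential bound controls their fluctuations, and conditional expectations are taken only at the centres of a finite cover. No lemma is imported.

Theorem 1 of [1] is false as stated, because its hypotheses do not keep the denominator of the estimator away from zero. We prove its conclusion, with the same rate, under either of two additional conditions. Condition (A) restricts the kernel and the bandwidth, and assumes nothing more about the data. Condition (B) is a conditional form of the design hypotheses of [1].

Several ingredients are known. The representation by single sums is classical [5], and reduction to single sums is also the method of [2, 4]. The covering argument follows Ferraty et al. [6], and the exponential bound is a simple case of Freedman's method [7]. Gaïffas [8] obtained nondegeneracy of local polynomial fits from regular variation of the design, and doubling conditions on the design appear in Schmidt-Hieber and Zamolodtchikov [12]. We have not found elsewhere the counterexamples, or the observation that under (A) the hypotheses of [1] already force doubling.

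Section 2 recalls the estimator. Section 3 states the hypotheses and the theorem, and reduces the theorem to three lemmas. Section 4 gives the counterexamples. The lemmas are proved in the Appendix.

## 2 Construction of the local linear estimator

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary ergodic process in $\mathcal F\times\mathbb R$, where $\mathcal F$ carries a semi-metric $d$. Let $F^x$ be a regular version of the distribution function of $Y_1$ given $X_1=x$, and fix $y\in\mathbb R$.

Write $B(x,r)=\{z:d(z,x)\le r\}$. The set $\mathcal C_{\mathcal F}\subset\mathcal F$ is covered by $d_n$ balls $B(x_k,r_n)$ with centres $x_k\in\mathcal C_{\mathcal F}$.

The estimator involves two locating functions $\rho$ and $\delta$ with $|\delta|=d$, a kernel $K$, a distribution function $J$, and bandwidths $h=h_n$ (denoted $h_K$ in [1]) and $h_J$. Put
$$
K_i=K\Big(\frac{\delta(x,X_i)}h\Big),\qquad \rho_i=\rho(X_i,x),\qquad J_i=J\Big(\frac{y-Y_i}{h_J}\Big).
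$$
The intercept of the least squares fit of $J_i$ on $\rho_i$, with weights $K_i$, is
$$
\widehat F^x(y)=\frac{\sum_{j=1}^n\Gamma_jK_jJ_j}{\sum_{j=1}^n\Gamma_jK_j},\qquad
\Gamma_j=\sum_{i=1}^n\rho_i^2K_i-\rho_j\sum_{i=1}^n\rho_iK_i, \tag{2.1}
$$
with the convention $0/0=0$.

## 3 Main results

### 3.1 Assumptions and notations

Let $\mathfrak F_i$ be generated by the first $i$ pairs, and let $\mathcal G_i=\sigma(\mathfrak F_i,X_{i+1})$. The symbols $\mathbb E_{i-1}$ and $\mathbb P_{i-1}$ denote conditioning on $\mathfrak F_{i-1}$. The positive constants $c,C$ may change from line to line, and do not depend on $n,i,k,x,z$ or the radii. Conditions involving $n$ are required for large $n$. All conditions hold uniformly in $x\in\mathcal C_{\mathcal F}$, and $\eta>0$ is fixed.

**(H1)** For $0<r<\eta$, we have $0<c\phi(r)\le\mathbb P(X_1\in B(x,r))\le C\phi(r)$ and $\phi'(r)\le C$.

**(H2)** There are deterministic functions $\phi_i$ such that, for $0<r<\eta$,
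$$c\phi_i(r)\le\mathbb P_{i-1}(X_i\in B(x,r))\le C\phi_i(r)\quad\text{a.s.}$$

**(H3)** For some $b_1,b_2>0$, whenever $d(z,x)\le\eta$ and $|t|\le\eta$,
$$|F^z(y+t)-F^x(y)|\le C\big(d(z,x)^{b_1}+|t|^{b_2}\big).$$

**(H4)** For every $z\in\mathcal F$:

- (i) $c\,d(z,x)\le|\rho(z,x)|\le C\,d(z,x)$;
- (ii) $x\mapsto\rho(z,x)$ and $x\mapsto\delta(x,z)$ are $C$-Lipschitz on $\mathcal C_{\mathcal F}$.

**(H5)** The kernel and the function $J$ satisfy:

- (i) $K$ is nonnegative and Lipschitz on $[-1,1]$, and zero outside;
- (ii) $\int|t|^{b_2}\,dJ(t)<\infty$;
- (iii) $\mathbb E(J_i\mid\mathcal G_{i-1})=\mathbb E(J_i\mid X_i)$.

**(H6)** We have $r_n=O(\log n/n)$ and, for some $\varrho>1$,
$$\frac{(\log n)^2}{n\phi(h)}<\log d_n<\frac{n\phi(h)}{\log n},\qquad \sum_nd_n^{1-\varrho}<\infty.$$

**(H7)** The bandwidths satisfy:

- (i) $\mathbb E[K_1\,\delta(x,X_1)^2]\ge c\,h^2\phi(h)$;
- (ii) $h\to0$ and $h_J\to0$;
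- (iii) $h\,\mathbb E[\rho_1\mathbf 1_{B(x,h)}(X_1)]=o\big(\mathbb E[\rho_1^2\mathbf 1_{B(x,h)}(X_1)]\big)$.

We abbreviate
$$
N=n\phi(h),\qquad \varepsilon_n=\sqrt{\frac{\log d_n}{N}},\qquad \beta_n=h^{b_1}+h_J^{b_2},\qquad u_i=\frac{\rho_i}h,\qquad \kappa=K(-1)+K(1).
$$
We shall assume **one** of the following two conditions.

**(A)** $K(-1)=K(1)=0<K(0)$, and $h_{n+1}/h_n\to1$.

**(B)** Almost surely, for each $i\le n$:

- (i) $\kappa\,\mathbb P_{i-1}(|d(X_i,x)-h|\le r_n)\le Cr_n$;
- (ii) for a fixed measurable function $0\le W\le K$, with $W_i=W(\delta(x,X_i)/h)$,
$$\mathbb E_{i-1}[W_iu_i^2]\ge c\phi(h),\qquad |\mathbb E_{i-1}[W_iu_i]|\le o(1)\,\phi(h),$$
where $o(1)$ is deterministic and does not depend on $i$ or $x$.

### 3.2 Comments on the hypotheses

Hypotheses (H1)–(H7) are those of [1], without a few clauses that we do not need, such as its (H2)(ii). Taking the balls closed is harmless, since $\phi$ is continuous. Two points of notation need clarification.

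- In [1], (H4)(ii) is printed for the first argument of $\rho$. The proof there uses it for the argument $x$, and also uses the Lipschitz property of $\delta$ in $x$. We state what is used. If $K$ is even, one may replace $\delta$ by $d$, and the condition on $\delta$ is then the triangle inequality.
- In [1], (H7)(i) is printed as an integral involving $\mathbb P(h\le\delta\le zh)$, which is zero for $z<1$. It is modelled on the condition $\int_0^1\mathbb P(zh\le d\le h)(z^2K(z))'\,dz\ge c\phi(h)$ of [2], which by Fubini's theorem is a second moment bound. We state that bound.

Condition (A) holds for the Epanechnikov, triangular and biweight kernels with any bandwidth of the form $Cn^{-a}(\log n)^b$. Under (A), hypothesis (H7)(iii) is not used.

Condition (B) is the conditional form of the derivative bound in (H1) and of (H7)(i) and (iii), with the weight $W$ inserted; one may take $W=K$. Part (i) is void when $\kappa=0$.

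For independent data and a kernel bounded away from zero on $[-1,1]$, condition (B) adds nothing, provided that the derivative bound applies to $r\mapsto\mathbb P(X_1\in B(x,r))$ itself, as it does in the proof in [1]. Indeed, (i) is then the mean value theorem, and (ii) follows from (H1), (H4)(i) and (H7) with $W$ constant on $[-1,1]$.

### 3.3 Uniform almost complete convergence

**Theorem 1.** *Assume (H1)–(H7), and either (A) or (B). Then*
$$
\sup_{x\in\mathcal C_{\mathcal F}}|\widehat F^x(y)-F^x(y)|=O\big(h^{b_1}+h_J^{b_2}\big)+O\bigg(\sqrt{\frac{\log d_n}{n\phi(h)}}\bigg),\quad a.co.
$$
*More precisely, for large $n$ the supremum is at most $C(\beta_n+\varepsilon_n)$ outside an event of probability at most $12d_n^{1-\varrho}$.*

For $x\in\mathcal C_{\mathcal F}\cap B(x_k,r_n)$, put $Z_i=J_i-F^{x_k}(y)$ and
$$
S_l=\frac1N\sum_{i=1}^nK_iu_i^l\quad(l=0,1,2),\qquad T_l=\frac1N\sum_{i=1}^nK_iu_i^lZ_i\quad(l=0,1).
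$$
Since $\Gamma_j=Nh^2(S_2-S_1u_j)$, formula (2.1) gives
$$
\widehat F^x(y)-F^{x_k}(y)=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2} \tag{3.1}
$$
whenever the denominator is positive.

Define $\bar S_l$ and $\bar T_l$ by setting $x=x_k$ in these sums and applying $\mathbb E_{i-1}$ to the $i$-th summand. The next three lemmas hold under the assumptions of Theorem 1, for large $n$.

**Lemma 1.** *Almost surely, for every $k$, we have $|\bar S_l|\le C$ and $|\bar T_l|\le C\beta_n$.*

**Lemma 2.** *Outside an event of probability at most $12d_n^{1-\varrho}$, for every $k$ and every $x\in\mathcal C_{\mathcal F}\cap B(x_k,r_n)$,*
$$|S_l-\bar S_l|\le C\varepsilon_n,\qquad|T_l-\bar T_l|\le C\varepsilon_n.$$

**Lemma 3.** *Almost surely, for every $k$, we have $\bar S_0\bar S_2-\bar S_1^2\ge c$.*

*Proof of Theorem 1.* By Lemma A.1 of the Appendix, $\varepsilon_n\to0$ and $r_n\le h$ for large $n$. Outside the exceptional event, the denominator in (3.1) is at least $c-C\varepsilon_n\ge c/2$, and the numerator has modulus at most $C(\beta_n+\varepsilon_n)$. Moreover, $|F^{x_k}(y)-F^x(y)|\le Ch^{b_1}$ by (H3). The exceptional probabilities are summable by (H6). □

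## 4 On two counterexamples

The following examples show that neither $K(\pm1)=0$ nor $h_{n+1}/h_n\to1$ can be removed from (A), and that (ii) cannot be removed from (B). We do not claim that (A) and (B) are the weakest possible repairs.

**Proposition 1.** *Let $\mathcal F=\mathbb R$, $\mathcal C_{\mathcal F}=\{0\}$, $y=0$ and $\rho(z,x)=\delta(x,z)=z-x$. There are stationary ergodic processes and bandwidths satisfying (H1)–(H7) and (B)(i), for which*
$$\limsup_{n\to\infty}\mathbb P\big(|\widehat F^0(0)-F^0(0)|>1\big)\ge\frac1{2e}.$$
*This occurs (a) with the Epanechnikov kernel, and (b) with the uniform kernel and $h_{n+1}/h_n\to1$.*

*Proof.* **Construction.** For $m\ge0$, put $q_m=2^{-4^m}$ and $n_m=q_m^{-3}$. For $m\ge1$, put $I_m=[a_m,a_m+q_m^2]$. The points $a_m$, and the bandwidth for $n_m\le n<n_{m+1}$, are
$$
\text{(a)}\quad a_m=3^{-m},\quad h=2a_m;\qquad\qquad\text{(b)}\quad a_m=1/m,\quad h=a_m+q_m^2 .
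$$
In both cases $[0,h]$ contains the intervals $I_j$ with $j\ge m$ and misses the others. In case (b), $h_{n+1}/h_n\to1$.

Take the following mutually independent sequences.

- The $R_i$ are i.i.d. With probability $q_m^2$, the variable $R_i$ has level $m\ge1$ and is drawn from the symmetric triangular density on $I_m$. Otherwise it has level $0$ and equals $2$.
- For each $m\ge0$, the sequence $(s_i^m)_i$ is a stationary Markov chain on $\{-1,1\}$ that changes sign with probability $1/n_m$ at each step.
- The $Y_i$ are i.i.d. and uniform on $[-2,-1]\cup[1,2]$.

Set $X_i=s_i^mR_i$, where $m$ is the level of $R_i$. The process $(X_i,Y_i)$ is a factor of a countable product of mixing stationary sequences, so it is ergodic. Let $h_J=1/n$, and let $J$ be a differentiable distribution function with $J(-1)=0$ and $J(1)=1$.

**The hypotheses hold.** The function $\phi(r)=\mathbb P(R_1\le r)$ is positive and continuously differentiable on $(0,1)$, with $\phi'\le2$. The variable $|X_i|=R_i$ is independent of the past. Hence (H1), (H2) and (B)(i) hold with $\phi_i=\phi$, and so does the clause (H2)(ii) of [1].

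Since $Y_i$ is independent of $\mathcal G_{i-1}$, hypotheses (H3)–(H5) hold with $b_1=b_2=1$. For $n_m\le n<n_{m+1}$,
$$q_m^2\le\phi(h)\le2q_m^2,\qquad n\phi(h)\ge1/q_m\ge n^{1/12}.$$
So (H6) holds with $d_n=n$, all centres at $0$, and $\varrho=3$.

At level $m$, the ratio $R_i/h$ tends uniformly to $1/2$ in case (a) and to $1$ in case (b), which gives (H7)(i). Part (ii) is clear. The left side of (iii) is zero, because the law of $X_1$ is symmetric.

**The estimator fails.** Take $n=n_m$, and let $E_m$ be the event that:

- none of $R_1,\dots,R_n$ has level above $m$;
- at least $2$ and at most $2/q_m$ of them have level $m$;
- $s_1^m=\dots=s_n^m$.

The first requirement fails with probability at most $2n_mq_{m+1}^2=2q_m^5$. The second holds with probability tending to one, since the count is binomial with mean $1/q_m$. The third has probability $(1-1/n)^{n-1}\ge1/e$. Thus $\liminf_m\mathbb P(E_m)\ge1/e$.

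On $E_m$, the weights $w_j=\Gamma_jK_j/\sum_i\Gamma_iK_i$ are almost surely well defined. By (2.1), they satisfy $\sum_jw_j=1$ and $\sum_jw_jX_j=0$. The observations with nonzero weight all have level $m$ and the same sign, so $\sum_jw_jR_j=0$. Therefore
$$
a_m=\sum_jw_j(a_m-R_j)\le\frac2{q_m}\,q_m^2\max_j|w_j|,\qquad\text{that is,}\qquad\max_j|w_j|\ge\frac{a_m}{2q_m}.
$$

Now $\widehat F^0(0)-F^0(0)=\frac12\sum_jw_j\sigma_j$, where the $\sigma_j=2J_j-1$ are independent fair signs, independent of the covariates. Reversing the sign attached to the weight of largest modulus changes this expression by $\max_j|w_j|$. So, on $E_m$, the error is at least $a_m/(4q_m)$ with conditional probability at least $1/2$. Since $a_m/q_m\to\infty$, the result follows. □

## Appendix

### Preliminary technical lemmas

**Lemma A.1.** *Under (H1)–(H7), for $0<r<\eta$:*

- *(i) $c\phi(r)\le\mathbb P_{i-1}(X_i\in B(x,r))\le C\phi(r)$ a.s.;*
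- *(ii) $\phi(r)\le Cr$;*
- *(iii) $\varepsilon_n\to0$, $\;nr_n\le CN\varepsilon_n$ and $r_n/h\to0$.*

*Proof.* Taking expectations in (H2) and using (H1) shows that $\phi_i$ is comparable with $\phi$, uniformly in $i$. This gives (i).

By (H7)(i), $\phi(h_n)\le C\,\mathbb P(0<d(X_1,x)\le h_n)\to0$. Letting $n\to\infty$ in the mean value bound $\phi(r)\le\phi(h_n)+Cr$ gives (ii).

Finally, (H6) says that $\varepsilon_n^2<1/\log n$ and $\log n<N\varepsilon_n$. Hence $nr_n\le CN\varepsilon_n$ and, by (ii), $r_n/h\le Cnr_n/N\le C\varepsilon_n$. □

**Lemma A.2.** *Let $\zeta_i$ be $\mathfrak F_i$-measurable, with $|\zeta_i|\le M$ and $\sum_{i\le n}\mathbb E_{i-1}\zeta_i^2\le MN$ a.s. If $M\varepsilon_n\le1$, then*
$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^n(\zeta_i-\mathbb E_{i-1}\zeta_i)\Big|>(M+\varrho)\varepsilon_n\Big)\le2d_n^{-\varrho}.$$

*Proof.* Let $\lambda=\pm\varepsilon_n$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
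$$\mathbb E_{i-1}e^{\lambda\zeta_i}\le\exp\big(\lambda\mathbb E_{i-1}\zeta_i+\lambda^2\mathbb E_{i-1}\zeta_i^2\big).$$
By successive conditioning, $\exp\sum_i\big(\lambda(\zeta_i-\mathbb E_{i-1}\zeta_i)-\lambda^2\mathbb E_{i-1}\zeta_i^2\big)$ has mean at most one. Markov's inequality then bounds each tail by $\exp(-\varrho N\varepsilon_n^2)=d_n^{-\varrho}$. □

### Proofs of the main lemmas

By (H4)(i) and (H5)(i), for $l=0,1,2$,
$$|K_iu_i^l|\le C\,\mathbf 1_{B(x,h)}(X_i). \tag{A.1}$$

*Proof of Lemma 1.* The bound on $\bar S_l$ follows from (A.1) and Lemma A.1(i). By (H5)(iii) and Fubini's theorem,
$$\mathbb E(Z_i\mid\mathcal G_{i-1})=\int\big[F^{X_i}(y-h_Jt)-F^{x_k}(y)\big]\,dJ(t).$$
If $X_i\in B(x_k,h)$, the integrand has modulus at most $C(h^{b_1}+|h_Jt|^{b_2})$. This is (H3) when $|h_Jt|\le\eta$, and otherwise it holds because the modulus is at most one. By (H5)(ii), the integral has modulus at most $C\beta_n$. Since $K_iu_i^l$ is $\mathcal G_{i-1}$-measurable, (A.1) and Lemma A.1(i) give $|\bar T_l|\le C\beta_n$. □

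*Proof of Lemma 2.* Put $f_l(x,z)=K(\delta(x,z)/h)\,(\rho(z,x)/h)^l$, and define the envelope
$$g_k(z)=\frac{r_n}h\,\mathbf 1_{B(x_k,2h)}(z)+\kappa\,\mathbf 1\{|d(z,x_k)-h|\le r_n\}.$$
We claim that, for $x\in\mathcal C_{\mathcal F}\cap B(x_k,r_n)$ and $l=0,1,2$,
$$|f_l(x,z)-f_l(x_k,z)|\le Cg_k(z). \tag{A.2}$$

Outside $B(x_k,2h)$ both terms vanish, as $r_n\le h$. Inside it, (H4) shows that the two powers of $\rho/h$ are bounded and differ by at most $Cr_n/h$. The two kernel factors also differ by at most $Cr_n/h$, unless $z$ lies in exactly one of $B(x,h)$ and $B(x_k,h)$. In that case, both $d(z,x)$ and $d(z,x_k)$ are within $r_n$ of $h$. One kernel factor is then zero and the other is at most $\kappa+Cr_n/h$. This proves (A.2).

We have $0\le g_k\le C$. By Lemma A.1, together with (B)(i) if $\kappa>0$,
$$\sum_{i=1}^n\mathbb E_{i-1}g_k(X_i)\le Cn\Big(\frac{r_n}h\phi(2h)+r_n\Big)\le Cnr_n\le CN\varepsilon_n.$$
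So Lemma A.2 applies to $\zeta_i=g_k(X_i)$. By (A.1), Lemma A.1(i) and $|Z_i|\le1$, it also applies to the summands of the five sums at $x=x_k$.

There are $6d_n$ sequences in all. Outside an event of probability at most $12d_n^{1-\varrho}$, for every $k$, the five sums at $x_k$ are therefore within $C\varepsilon_n$ of $\bar S_l$ and $\bar T_l$, and $N^{-1}\sum_ig_k(X_i)\le C\varepsilon_n$. By (A.2), moving from $x_k$ to $x$ changes each sum by at most $C\varepsilon_n$. □

*Proof of Lemma 3.* Fix $x=x_k$. Using regular conditional laws of the real pairs $(\delta(x,X_i),u_i)$, define a random measure on $\mathbb R$ by
$$\mu(I)=\frac1N\sum_{i=1}^n\mathbb E_{i-1}\big[K_i\mathbf 1\{u_i\in I\}\big].$$
Its moments are the $\bar S_l$, so
$$\bar S_0\bar S_2-\bar S_1^2=\frac12\iint(u-v)^2\,\mu(du)\,\mu(dv). \tag{A.3}$$

**Under (B).** Replacing $K_i$ by $W_i$ can only decrease the right side of (A.3). The moments of the new measure satisfy $m_2\ge c$ and $m_1=o(1)$. Also $m_0\ge cm_2$, because $|u_i|\le C$ when $W_i>0$. Hence (A.3) is at least $m_0m_2-m_1^2\ge c$ for large $n$.

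**Under (A).** We show that $\mu$ has mass at least $c$ on two separated sets. Let $G(t)=\mathbb P(X_1\in B(x,t))$ and $U=\delta(x,X_1)/h$. By (H1) and (H7)(i), $\mathbb E[U^2K(U)]\ge c_0G(h)$ for some $c_0>0$.

The function $u^2K(u)$ is continuous and vanishes at $0$ and $\pm1$. Choose $\theta\in(0,1/2)$ so that it is at most $c_0/2$ within distance $\theta$ of these points. Then, for some constant $\gamma\in(0,1)$ and all large $n$,
$$G((1-\theta)h_n)-G(\theta h_n)\ge\gamma\,G(h_n).$$

For small $t>0$, take the last index $n$ with $h_n\ge t$. Since $h_{n+1}/h_n\to1$, we have $t\le h_n\le(1+\theta)t$. The preceding inequality and the monotonicity of $G$ give
$$G((1-\theta^2)t)\ge\gamma\,G(t),\qquad G(\theta t)\le(1-\gamma)\,G(2t).$$
Iterating, we obtain, uniformly in $x$ and in small $t$,
$$G(st)\ge c_sG(t)\ \text{ for each } s\in(0,1),\qquad \frac{G(st)}{G(t)}\to0\ \text{ as } s\to0, \tag{A.4}$$
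where $c_s>0$.

Now choose three constants $1>s_3>s_2>s_1>0$, in this order.

1. Choose $s_3$ so that $K\ge K(0)/2$ on $[-s_3,s_3]$.
2. By Lemma A.1(i), (H1) and (A.4), choose $s_2$ so small that
$$\mathbb P_{i-1}\big(s_2h<d(X_i,x)\le s_3h\big)\ge cG(s_3h)-CG(s_2h)\ge\tfrac c2G(s_3h)\ge c'\phi(h).$$
On this shell, (H4)(i) gives $|u_i|\ge2a$ for a constant $a>0$.
3. By (H4)(i), choose $s_1$ so that $|u_i|\le a$ when $X_i\in B(x,s_1h)$. By Lemma A.1(i), (H1) and (A.4), this event has conditional probability at least $c\phi(h)$.

Thus $\mu\{|u|\le a\}\ge c$ and $\mu\{|u|\ge2a\}\ge c$. The two sets are at distance $a$, so (A.3) is at least $a^2c^2$. □
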